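# Secret Communication with Noisy Feedback: Exact Capacity When the Eavesdropper Sees the Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** Memoryless wiretap channels with passive noisy feedback are considered. For finite alphabets, a single-letter formula for the secrecy capacity is established when the eavesdropper's output determines the channel input. Under the same assumption, the secrecy capacity of the scalar Gaussian channel with jointly Gaussian noises is found in closed form. When the eavesdropper instead has noisy observations of both links, and the four Gaussian noises are independent, explicit upper and lower bounds are shown to differ by less than 0.085 bit. This difference vanishes at high signal-to-noise ratio, uniformly in the other noise variances.

## 1. Introduction

Information theoretic secrecy originates with Shannon [1], whose cipher system relies on a key shared in advance. Wyner [2] and Csiszár and Körner [3] showed that channel noise can replace the key when the legitimate receiver has a statistical advantage over the eavesdropper. Maurer [4] found that communication in the reverse direction can create such an advantage. Secrecy capacities are known for degraded channels with perfect output feedback [5] or with a secure feedback link of limited rate [6].

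Gündüz, Brown and Poor [7, Theorem 5.1] proved that secrecy costs no rate on the Gaussian channel if the transmitter has perfect feedback and the eavesdropper has only a noisy copy of it. Li, Liang, Poor and Shamai [8] extended this to autoregressive moving average noise and gave an achievable rate for quantized feedback. For noisy feedback, the closest work is by Bassi, Piantanida and Shamai, who derived achievable rates from joint source-channel coding [9] and from key generation [10]. The converse in [10] assumes that the feedback is a separate source, independent of the forward channel. It does not cover feedback of the channel output, where the noise that supplies the key also disturbs the transmission.

We begin with an upper bound that needs no such independence. It gives the secrecy capacity of every finite memoryless channel with passive feedback in which the eavesdropper sees the input.

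We then turn to the Gaussian channel of [7] with noise added to the feedback. For an eavesdropper who sees the input, we prove that
$$
C_{sf}=\tfrac12\log(1+\mathrm{SNR})-\tfrac12\log(1+\kappa_0\,\mathrm{SNR})
$$
whenever this is positive, and that $C_{sf}=0$ otherwise. Here $\kappa_0$ is an explicit ratio of conditional variances, and the capacity formula of [7] is the case $\kappa_0=0$. If the eavesdropper's forward observation is noisy and all noises are independent, a formula of the same form is accurate to within $0.085$ bit. We do not determine the exact capacity in that case.

Logarithms are natural and rates are in nats unless bits are specified. We write $X_i^j=(X_i,\ldots,X_j)$, $X^j=X_1^j$ and $[x]^+=\max\{x,0\}$. The symbol $\preceq$ is the positive semidefinite order, and $e_1,e_2$ are the standard basis vectors of $\mathbb R^2$.

## 2. System Model and Definitions

Alice uses a memoryless channel $p(y,f,z|x)$. Bob observes $Y$, Alice observes the feedback $F$, and $Z$ collects everything that Eve observes. The feedback is passive, meaning that Bob has no encoder.

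**Definition 2.1.** A code of length $n$ and rate $R$ consists of a message $W$ uniform on $\lceil e^{nR}\rceil$ values, stochastic encoders $p(x_i|w,x^{i-1},f^{i-1})$, and a decoder $\hat W(Y^n)$. For Gaussian channels we also require $\frac1n\sum_i\mathbb E X_i^2\le P$, where $P>0$.

**Definition 2.2.** A rate $R$ is achievable if some sequence of codes satisfies $\Pr\{\hat W\ne W\}\to0$ and $\frac1nI(W;Z^n)\to0$. The secrecy capacity $C_{sf}$ is the supremum of the achievable rates.

This is the secrecy criterion of [7]. We write $C_f=\max I(X;Y)$ for the capacity without secrecy.

**Definition 2.3.** The input is *exposed* if $X$ is a function of $Z$.

## 3. An Upper Bound and a Capacity Theorem

The following lemma shows that the auxiliary variable which measures secrecy also measures a loss of forward rate. It combines the identity of Csiszár and Körner [3] with an argument of the kind used by Choudhuri, Kim and Mitra [11] for state communication. The two fit together when the auxiliary variable contains Eve's past and Bob's future.

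**Lemma 3.1.** *Consider a finite channel, or a power-constrained Gaussian channel with $I(F;Y|X)<\infty$. If $R$ is achievable, then for every $\epsilon>0$ there are an input $X$, satisfying the power constraint if there is one, and variables $U,Q$ such that $Q$ is a function of $U$, $U\to(X,F)\to(Y,Z)$ is a Markov chain, and*
$$
R-\epsilon\le I(U;Y|Q)-I(U;Z|Q),\tag{1}
$$
$$
R-\epsilon\le I(X;Y)-I(U;F|X,Y).\tag{2}
$$
*If the input is exposed, then also*
$$
R-\epsilon\le I(U;Y|Q,X)-I(U;Z|Q,X).\tag{3}
$$

**Proof:** The encoder observes the channel only through $F$. Hence, given $(W,X^n,F^n)$, the pairs $(Y_i,Z_i)$ are independent with laws $p(y,z|X_i,F_i)$. Put
$$
Q_i=(Z^{i-1},Y_{i+1}^n),\qquad U_i=(W,Q_i).
$$
Then $U_i\to(X_i,F_i)\to(Y_i,Z_i)$ is a Markov chain. Telescoping gives
$$
\begin{aligned}
I(W;Y^n)-I(W;Z^n)&=\sum_i\big[I(W;Z^{i-1},Y_i^n)-I(W;Z^i,Y_{i+1}^n)\big]\\
&=\sum_i\big[I(U_i;Y_i|Q_i)-I(U_i;Z_i|Q_i)\big].
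\end{aligned}\tag{4}
$$

Let $H_i=(W,X^i,F^{i-1})$. Conditional independence of the outputs and the chain rule give
$$
\sum_iI(X_i,F_i;Y_i)\ge I(W,X^n,F^n;Y^n)\ge I(W;Y^n)+\sum_iI(F_i;Y_i^n|H_i).
$$
We have $I(F_i;H_i|X_i)=0$, and $Z^{i-1}$ is independent of $(F_i,Y_i^n)$ given $H_i$. Therefore
$$
\begin{aligned}
I(F_i;Y_i^n|H_i)&=I(F_i;H_i,Z^{i-1},Y_i^n|X_i)\\
&\ge I(F_i;Y_i|X_i)+I(F_i;U_i|X_i,Y_i).
\end{aligned}
$$
Cancelling the finite terms $I(F_i;Y_i|X_i)$, we obtain
$$
I(W;Y^n)\le\sum_i\big[I(X_i;Y_i)-I(U_i;F_i|X_i,Y_i)\big].\tag{5}
$$

Let $\tau$ be an independent uniform time index. Set $Q=(\tau,Q_\tau)$, $U=(W,Q)$ and $(X,Y,F,Z)=(X_\tau,Y_\tau,F_\tau,Z_\tau)$. Then $I(\tau;F|X,Y)=0$ and $I(X;Y|\tau)\le I(X;Y)$. For large $n$, Fano's inequality and the secrecy condition turn (4) and (5) into (1) and (2).

For an exposed input, $I(U;Z|Q)=I(U;X|Q)+I(U;Z|Q,X)$. Since $I(U;Y|Q)\le I(U;X|Q)+I(U;Y|Q,X)$, inequality (3) follows from (1). ∎

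**Theorem 3.2.** *For a finite channel with exposed input,*
$$
C_{sf}=\max\min\big\{I(U;Y|Q,X)-I(U;Z|Q,X),\ I(X;Y)-I(U;F|X,Y)\big\},\tag{6}
$$
*where the maximum is over $p(x)p(y,f,z|x)p(u|x,f)p(q|u)$ with $|\mathcal Q|\le|\mathcal X||\mathcal F|+1$ and $|\mathcal U|\le(|\mathcal X||\mathcal F|+1)^2$.*

**Proof:** Achievability is due to Bassi, Piantanida and Shamai. Their rate $R_{KG_2}$ [10, Theorem 1], with the channel codeword variable set equal to $X$, is exactly the minimum in (6), and it is achievable for every distribution of the stated form. The converse follows from (2) and (3).

For the cardinalities, apply the support lemma to $Q$, preserving $p(x,f)$, the first term of (6), and $H(F|U,Q,X,Y)$. Then, for each $q$, apply it to $U$, preserving $p(x,f|q)$ and the same two quantities conditioned on $Q=q$. Finally replace $U$ by $(U,Q)$. The maximum exists by compactness. ∎

For $F=Y$, this capacity was found in [5]. For feedback from an independent source, it follows from [10, Proposition 4]. Theorem 3.2 allows arbitrary dependence among $Y$, $F$ and $Z$.

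**Corollary 3.3.** *For a finite channel with exposed input, if $C_f>0$ and $p(y,f|x)>0$ for all $x,y,f$, then $C_{sf}<C_f$.*

**Proof:** Equality would force $I(U;F|X,Y)=0$ at a maximizer of (6). Then $p(u|x,f)=p(u|x,y)$ for all $y,f$ and every $x$ in use. So $U$ is independent of the channel outputs given $X$, and the first term of (6) is zero, a contradiction. ∎

## 4. Gaussian Wiretap Channel with an Exposed Input

We now let
$$
Y_i=X_i+N_i,\qquad F_i=Y_i+T_i,\qquad Z_i=(X_i,\Phi_i).
$$
The triples $(N_i,T_i,\Phi_i)$ are i.i.d., zero-mean and jointly Gaussian, and $\Phi_i$ may be a vector. For example, an eavesdropper who sees $X$ and overhears $Y+S$ has $\Phi=N+S$. We scale so that $\sigma_N^2=1$. Thus $P$ is the signal-to-noise ratio and $C_f=\frac12\log(1+P)$.

From the feedback Alice learns $J=N+T$. Assume $\operatorname{Var}(J|\Phi)>0$, and define
$$
\kappa_0=\frac{\operatorname{Var}(J|N)}{\operatorname{Var}(J|\Phi)},\qquad
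\Psi(x)=\frac12\log\frac{1+P}{1+xP}.
$$
Let $A$ be $J$ scaled to unit variance. As an observation of $A$, each of $N$ and $\Phi$ is equivalent to $\sqrt gA+\zeta$ with $\zeta$ independent standard Gaussian noise. The respective values of $g$ are
$$
g_B=\operatorname{Var}(A|N)^{-1}-1,\qquad g_E=\operatorname{Var}(A|\Phi)^{-1}-1,
$$
so that $\kappa_0=(1+g_E)/(1+g_B)$.

We use the relation between mutual information and minimum mean square error (MMSE) [13], [14]. Let $\xi$ be a vector with finite second moments, and let $O_K=K^{1/2}\xi+\zeta$ be its Gaussian observation with *information matrix* $K\succeq0$. Put $\Sigma_K(V)=\mathbb E\operatorname{Cov}(\xi|O_K,V)$. Then $I(\xi;O_K|V)$ is continuous in $K$ and has gradient $\frac12\Sigma_K(V)$ at $K\succ0$. When $Q$ is a function of $U$, this gives
$$
\frac{d}{dt}I(U;O_{K_t}|Q)=\frac12\operatorname{tr}\Big[\dot K_t\big(\Sigma_{K_t}(Q)-\Sigma_{K_t}(U)\big)\Big].\tag{7}
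$$

The next lemma turns the rate loss in (2) into a bound on estimation error.

**Lemma 4.1.** *Let $U$ be as in Lemma 3.1. Suppose that $g_B<\infty$ and $I(U;F|X,Y)\le\frac12\log(1+\rho)$ for some $\rho>0$. Define $D\in(0,1)$ by $1/D=1+\rho(1+g_B)$. Then the MMSE $m(g)$ of $A$ given $(U,X,\sqrt gA+\zeta)$ satisfies*
$$
m(g)\ge\frac1{1/D+g},\qquad 0\le g\le g_B.
$$

**Proof:** The hypothesis gives
$$
h(A|U,X,Y)\ge\frac12\log\frac{2\pi e}{(1+g_B)(1+\rho)}.
$$
The Gaussian law maximizes entropy at a given variance, so $1/m(g_B)\le(1+g_B)(1+\rho)=1/D+g_B$.

An observation at level $g_B$ is equivalent to two observations with independent noises at levels $g$ and $g_B-g$. Use the second to estimate linearly the error left by the first. This shows that $1/m(g_B)\ge1/m(g)+g_B-g$, and the claim follows. ∎

**Theorem 4.2.** *For the Gaussian channel with exposed input and $\operatorname{Var}(J|\Phi)>0$,*
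$$
C_{sf}=[\Psi(\kappa_0)]^+.
$$

**Proof:** *Converse.* If $\kappa_0=0$, the bound is $C_{sf}\le C_f$. If $\kappa_0\ge1$, then $g_E\ge g_B$, and the right side of (3) is nonpositive by data processing.

Let $0<\kappa_0<1$, and suppose that some $R>\Psi(\kappa_0)$ is achievable. Choose $\epsilon<R-\Psi(\kappa_0)$. By (2), Lemma 4.1 applies with $\rho=\kappa_0P$. Apply (7) to $\xi=A$ and the variables $(U,X)$ and $(Q,X)$. Then (3) gives
$$
R-\epsilon\le\frac12\int_{g_E}^{g_B}\Big(\frac1{1+g}-\frac1{1/D+g}\Big)dg
=\frac12\log\frac{\rho+\kappa_0}{\kappa_0(1+\rho)}=\Psi(\kappa_0),
$$
a contradiction.

*Achievability.* Let $0<\kappa_0<1$. We use the following result of Watanabe and Oohama [12]. If Alice, Bob and Eve observe $J^n$, $N^n$ and $\Phi^n$, then a public message of rate $r$ from Alice allows agreement on a secret key at any rate below
$$
R_k(r)=\frac12\log\Big(e^{-2r}+\frac{1-e^{-2r}}{\kappa_0}\Big).
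$$
Their result is for scalar observations. It covers a vector $\Phi$ because Alice computes the key and the public message from $J^n$, and $\mathbb E[J|\Phi]$ is a sufficient statistic.

Use $B$ blocks with an ordinary channel code of rate below $C_f$. In each block after the first, Alice sends the public message computed from the previous block. She also sends a new part of $W$, encrypted by a one-time pad with that block's key. Bob decodes each codeword, subtracts it to obtain $N^n$, and recovers the keys.

The noise blocks are independent of each other and of $W$. Eve's view is a function of the sequences $\Phi^n$, the public messages and the ciphertexts, so the leakage is $o(n)$. Letting $B\to\infty$, every rate below $\min\{R_k(r),C_f-r\}$ is achievable. At $r=\frac12\log(1+\kappa_0P)$ both terms equal $\Psi(\kappa_0)$.

If $\kappa_0=0$, Alice adds independent Gaussian noise to her feedback and lets its variance tend to zero. ∎

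Taking $T=0$ and $\Phi=(M,N+S)$, with $(N,M,S)$ of nonsingular covariance, gives the capacity formula of [7] against a stronger eavesdropper. For independent $N,T,S$ and $\Phi=N+S$,
$$
\kappa_0=\frac{\sigma_N^{-2}+\sigma_S^{-2}}{\sigma_N^{-2}+\sigma_S^{-2}+\sigma_T^{-2}}.\tag{8}
$$
The proof uses the input constraint only through $C_f$. It therefore also holds under an additional peak or constellation constraint, with $P$ in $\Psi$ replaced by $e^{2C_f}-1$.

## 5. Gaussian Wiretap Channel with Independent Noises

We next give Eve the two noisy observations considered in [7]:
$$
Y=X+N,\qquad F=Y+T,\qquad Z=(X+M,\ Y+S).
$$
Here $N,T,M,S$ are independent white Gaussian noises with positive variances, and $\sigma_N^2=1$. Define
$$
s=\frac1{\sigma_M^2},\qquad\beta=\frac1{1+\sigma_T^2},\qquad\theta=\frac{\sigma_S^2}{\sigma_S^2+1-\beta},
$$
and let $\kappa<\lambda$ be the two numbers
$$
1+\tfrac12\Big(s-\theta\mp\sqrt{(s-\theta)^2+4s\theta\beta}\Big).
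$$
Formula (8) now reads $\kappa_0=1-\theta\beta$. We also put
$$
\kappa_1=\frac{\kappa\lambda(1+P)}{1+\lambda P}.
$$

To interpret these constants, let $\xi=(X,A)^\top$. We have $N=\sqrt\beta A+N'$, where $N'$ is independent of $A$ and has variance $1-\beta$. Thus $Y$ and $Z$ are Gaussian observations of $\xi$ with information matrices
$$
K_B=\frac1{1-\beta}\begin{pmatrix}1&\sqrt\beta\\ \sqrt\beta&\beta\end{pmatrix},\qquad
K_E=s\,e_1e_1^\top+(1-\theta)K_B.
$$
For $z=(x,a)^\top$, put $f=(a+\sqrt\beta x)/\sqrt{1-\beta}$. Direct expansion gives
$$
a^2+z^\top K_Bz=x^2+f^2,\qquad a^2+z^\top K_Ez=(x,f)\,G\,(x,f)^\top,\tag{9}
$$
where
$$
G=\begin{pmatrix}1+s-\theta(1-\beta)&-\theta\sqrt{\beta(1-\beta)}\\-\theta\sqrt{\beta(1-\beta)}&\kappa_0\end{pmatrix}.
$$
The eigenvalues of $G$ are $\kappa$ and $\lambda$. Since $K_E\succ0$ and $\det(G-I)=-s\theta\beta<0$, we have $0<\kappa<1<\lambda$.

Our coding scheme uses a tree version of the soft covering lemma for superposition codes [18]. We include its standard proof.

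**Lemma 5.1.** *Suppose that $I_j=I(U^j;O|V)$ is finite for $j\le k$. Draw $V^n$ i.i.d. Draw a tree in which each node at depth $j-1$ has $\lceil e^{nR_j}\rceil$ children, labelled independently by $n$-sequences drawn from $p(u_j|u^{j-1},v)$. Pass the labels of a uniformly chosen path through $p(o|u^k,v)$. If $R_1+\cdots+R_j>I_j$ for every $j$, then the expected total variation between the output law and $\prod p(o|v)$ tends to zero.*

**Proof:** For a given path, let $\Lambda_j$ be the likelihood ratio of $\prod p(o|u^j,v)$ to $\prod p(o|v)$. The density of the output law relative to $\prod p(o|v)$ is the average of $\Lambda_k$ over paths. Discard each term for which $\Lambda_j>e^{n(I_j+\epsilon)}$ for some $j$. The expected discarded mass tends to zero by the law of large numbers.

Fix $(v^n,o^n)$. Paths with no common edge contribute independent terms. At most a fraction $e^{-n(R_1+\cdots+R_j)}$ of the pairs of paths share exactly $j$ edges. For such a pair, the expected product of the retained terms is at most
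$$
\mathbb E\big[\Lambda_j^2\,1\{\Lambda_j\le e^{n(I_j+\epsilon)}\}\big]\le e^{n(I_j+\epsilon)}.
$$
For small $\epsilon$, the variance of the retained average therefore tends to zero uniformly in $(v^n,o^n)$. ∎

**Theorem 5.2.** *For independent Gaussian noises with positive variances,*
$$
\Psi(\min\{\kappa_0,\kappa_1\})\le C_{sf}\le\Psi(\kappa).\tag{10}
$$
*The two bounds differ by at most*
$$
\frac12\log\Big(1+\frac P{(P+2)^2}\Big)\le\frac12\log\frac98,\tag{11}
$$
*which is less than $0.085$ bit.*

**Proof:** *Converse.* Suppose that some $R>\Psi(\kappa)$ is achievable, and take $\epsilon<R-\Psi(\kappa)$ in Lemma 3.1. By (2), Lemma 4.1 applies with $\rho=\kappa P$ and $g_B=\beta/(1-\beta)$. The resulting $D$ satisfies
$$
\frac D{1-D}=\frac{1-\beta}{\kappa P},\qquad\frac1D+g_B=\frac{1+\kappa P}{1-\beta}.\tag{12}
$$
We bound (1) by integrating (7) along a path from Bob to Eve. MMSE integrals were used for wiretap channels without feedback in [15].

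Let $\Delta=\operatorname{diag}(0,D)$ and $\Gamma=\operatorname{diag}(P,1-D)$. For $K\succeq0$ define $\tilde K=K(I+\Delta K)^{-1}$. Equivalently,
$$
v^\top\tilde Kv=\min_d\big\{d^2/D+(v+de_2)^\top K(v+de_2)\big\}.\tag{13}
$$
For $0\le t\le1$ put
$$
\tilde K_t=(1-t)\tilde K_B+t\tilde K_E,\qquad
K_t=\tilde K_t(I-\Delta\tilde K_t)^{-1},\qquad
\Omega_t=\Gamma^{-1}+\tilde K_t.
$$
We have $\tilde K_{22}=K_{22}/(1+DK_{22})$ and $(K_E)_{22}\le(K_B)_{22}=g_B$. Hence $K_t$ is well defined, is positive definite for $t>0$, and satisfies $(K_t)_{22}\le g_B$. Differentiating $K_t^{-1}=\tilde K_t^{-1}-\Delta$ gives
$$
\dot K_t=L_t^\top(\Omega_1-\Omega_0)L_t,\qquad L_t=I+\Delta K_t.
$$

Linear estimation gives $\Sigma_{K_t}(Q)\preceq((\Gamma+\Delta)^{-1}+K_t)^{-1}$. Conditioning also on $X$ and using Lemma 4.1 gives $\Sigma_{K_t}(U)\succeq m_te_2e_2^\top$, where $m_t=(1/D+(K_t)_{22})^{-1}$. These two bounds satisfy
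$$
((\Gamma+\Delta)^{-1}+K_t)^{-1}-m_te_2e_2^\top=L_t^{-1}\Omega_t^{-1}L_t^{-\top}.\tag{14}
$$
To verify (14), observe a sum $\xi'=V+V'$ of independent Gaussian vectors with covariances $\Gamma$ and $\Delta$, using information matrix $K_t$. Given the observation, $V$ has covariance $\Omega_t^{-1}$. Given also $V$, the vector $\xi'$ has covariance $m_te_2e_2^\top$, and its mean is $L_t^{-1}V$ plus a function of the observation. So (14) is the law of total covariance.

It follows that $\Xi_t=L_t(\Sigma_{K_t}(Q)-\Sigma_{K_t}(U))L_t^\top$ satisfies $0\preceq\Xi_t\preceq\Omega_t^{-1}$. By (7),
$$
I(U;Y|Q)-I(U;Z|Q)=\frac12\int_0^1\operatorname{tr}\big[(\Omega_0-\Omega_1)\Xi_t\big]\,dt.\tag{15}
$$

We claim that $\Omega_1\succeq\eta\,\Omega_0$ for $\eta=(1+\kappa P)/(1+P)$. Fix $v=(x,v_2)^\top$, and let $d$ attain the minimum in (13) for $K_E$. Put $a=v_2+d$, define $f$ as in (9), and put $w=\sqrt{1-\beta}\,(d/D-a)$. By (12),
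$$
\frac{v_2^2}{1-D}+\frac{d^2}D=a^2+\frac{w^2}{\kappa P}.
$$
For $K_B$, the quadratic function minimized in (13) has leading coefficient $1/D+g_B$. Its derivative at this $d$ is $2(w+f)/\sqrt{1-\beta}$. Its value there thus exceeds its minimum by $(w+f)^2/(1+\kappa P)$. Using (9), we obtain
$$
\begin{aligned}
v^\top\Omega_0v&=\frac{x^2}P+\frac{w^2}{\kappa P}+x^2+f^2-\frac{(w+f)^2}{1+\kappa P},\\
v^\top\Omega_1v&\ge\frac{x^2}P+\frac{w^2}{\kappa P}+\kappa(x^2+f^2).
\end{aligned}
$$
Since $(1-\eta)/P=\eta-\kappa=(1-\kappa)/(1+P)$,
$$
v^\top(\Omega_1-\eta\Omega_0)v\ge\frac{(1-\kappa)(w^2/\kappa-f^2)+(w+f)^2}{1+P}
=\frac{(w+\kappa f)^2}{\kappa(1+P)}\ge0.
$$
This proves the claim, which can be rewritten as
$$
\Omega_0-\Omega_1\preceq c_t\Omega_t,\qquad c_t=\frac{1-\eta}{1-t+t\eta}.
$$

Also $\Omega_0-\Omega_1\preceq\tilde K_B$, and $\tilde K_B$ has rank one. Hence $\Omega_t^{-1/2}(\Omega_0-\Omega_1)\Omega_t^{-1/2}$ has at most one positive eigenvalue, and that eigenvalue is at most $c_t$. The integrand in (15) is therefore at most $c_t$. By (1),
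$$
R-\epsilon\le\frac12\int_0^1c_t\,dt=\frac12\log\frac1\eta=\Psi(\kappa),
$$
a contradiction.

*Achievability.* The rate $\Psi(\kappa_0)$ follows from Theorem 4.2 by revealing $X$ to Eve.

To reach $\Psi(\kappa_1)$, Alice sends in each round a codeword plus a linear function of the previous round's input and noise. This applies wiretap coding with encoder side information [16], [17] sequentially, using the likelihood encoder [18], [19]. Related combinations of analog and digital transmission appear in [9] and [20].

We first choose the linear function. For $O\in\{B,E\}$ let
$$
\Sigma_O=(\operatorname{diag}(1/P,1)+K_O)^{-1},\qquad\delta_O=P-(\Sigma_O)_{11}>0.
$$
Let $\mu\le\mu'$ be the roots of $\det(\Sigma_B-\mu\Sigma_E)=0$. Choose $y$ with $\Sigma_By=\mu\Sigma_Ey$, scaled so that
$$
y^\top\Sigma_Ey+(e_1^\top\Sigma_Ey)^2/\delta_E=\delta_E.
$$
Put $b=e_1^\top\Sigma_Ey/\delta_E$ and $\ell=be_1+y$. Then $y^\top\Sigma_Ey=\delta_E(1-b^2)$, so $|b|<1$. Expansion gives
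$$
(\Sigma_O)_{11}+\ell^\top\Sigma_O\ell=\nu_O(1+b^2),\qquad e_1^\top\Sigma_O\ell=\nu_Ob,\tag{16}
$$
where $\nu_E=P$ and $\nu_B=(\Sigma_B)_{11}+\mu\delta_E$.

By (9), in the coordinates $(x,f)$ the forms $\Sigma_B^{-1}$ and $\Sigma_E^{-1}$ become $I+e_1e_1^\top/P$ and $G+e_1e_1^\top/P$. The numbers $\mu$ and $\mu'$ are the extreme ratios of the second form to the first. Computing determinants,
$$
\delta_B=\frac{P^2}{1+P},\qquad
\delta_E=\frac{P\det G}{\det(G+e_1e_1^\top/P)}=\frac{\kappa\lambda}{\mu\mu'}\,\delta_B.
$$
Evaluate the ratio of the forms at a unit eigenvector $(x,f)$ of $G$ for $\lambda$. Since $x^2\le1<\lambda$, this gives
$$
\mu'\ge\frac{\lambda+x^2/P}{1+x^2/P}\ge\frac{1+\lambda P}{1+P}.
$$
Consequently $\nu_B=P(1+\kappa\lambda P/\mu')/(1+P)$ satisfies
$$
\tfrac12\log(P/\nu_B)\ge\Psi(\kappa_1).\tag{17}
$$

Next we specify the distribution used for coding. Let $\xi_0,\ldots,\xi_k$ be i.i.d. $\mathcal N(0,\operatorname{diag}(P,1))$, with channel outputs $(Y_j,Z_j)$. For $1\le j\le k$ put
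$$
U_j=X_j-\ell^\top\xi_{j-1},\qquad
r_j=I(U_j;\xi_0^{j-1}|U^{j-1})=h(U_j|U^{j-1})-\tfrac12\log(2\pi eP).
$$
Given $Y_0^k$ or $Z_0^k$, the estimation errors of the $\xi_j$ are i.i.d. with covariance $\Sigma_B$ or $\Sigma_E$, respectively. By (16), the conditional covariance of $U^j$ is tridiagonal, with diagonal entries $\nu_O(1+b^2)$ and adjacent entries $-\nu_Ob$. Its determinant is $\nu_O^{\,j}(1+b^2+\cdots+b^{2j})$. Hence
$$
I(U^j;Z_0^k)\le r_1+\cdots+r_j\qquad(1\le j\le k),\tag{18}
$$
$$
I(U^k;Y_0^k)\ge r_1+\cdots+r_k+\frac k2\log\frac P{\nu_B}+\frac12\log(1-b^2).\tag{19}
$$

The code has $k+1$ rounds of $n$ channel uses each. For each message, draw an independent tree as in Lemma 5.1, with constant $V$ and $R_j=r_j+\epsilon$. In round $0$, Alice sends private i.i.d. $\mathcal N(0,P)$ symbols and starts at the root of her message's tree. In round $j\ge1$ she moves to a child of her current node, chosen with probability proportional to
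$$
\prod\frac{p(u_j|u^{j-1},\xi_0^{j-1})}{p(u_j|u^{j-1})},
$$
where the product is over the $n$ positions. She then sends $X_j=U_j+\ell^\top\xi_{j-1}$ at each position.

Call the law after round $j$ *ideal* if the message and the path to depth $j$ are uniform, and $\xi_0^j$ is drawn memorylessly from $p(\xi_0^j|u^j)$. We show by induction that the true and ideal laws differ by $o(1)$ in expected total variation. They agree after round $0$.

Take the ideal law after round $j$, and omit $\xi_j$ and the last edge of the path. The result is within $o(1)$ of the ideal law after round $j-1$. This is Lemma 5.1 with one level and $V=U^{j-1}$, which applies because $R_j>r_j$. By Bayes' rule, the conditional law of the omitted edge is Alice's selection rule. The conditional law of $\xi_j$ given the rest is also the true one. This completes the induction, and we may analyze the code under the ideal law.

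Bob searches all trees for a path whose information density with his outputs exceeds $n(I(U^k;Y_0^k)-\epsilon)$. The trees of the other messages are independent of his outputs. By the union bound, his error probability tends to zero if
$$
(k+1)R+\sum_jR_j<I(U^k;Y_0^k)-\epsilon.
$$
By (18) and Lemma 5.1, Eve's law given the message approaches a fixed product law in expected total variation. Some sequence of codebooks has both properties. Since the message set has size $e^{O(n)}$, the leakage is $o(n)$. Letting $\epsilon\to0$ and $k\to\infty$, (17) and (19) give every rate below $\Psi(\kappa_1)$.

To enforce the power constraint, design the code for some $P'<P$, and let Alice send zero whenever the next symbol would exceed the total energy budget. This changes the transmission with vanishing probability. The rate is continuous as $P'\uparrow P$.

*The gap.* Evaluating the characteristic polynomial of $G$ at $\kappa_0$ gives
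$$
(\kappa_0-\kappa)(\lambda-\kappa_0)=\theta^2\beta(1-\beta)\le\kappa_0(1-\kappa_0).
$$
Thus $\kappa_0(\lambda+\kappa-1)\le\kappa\lambda$, and
$$
\frac{\kappa_0}\kappa-1\le\frac{1-\kappa}{\lambda-1+\kappa},\qquad
\frac{\kappa_1}\kappa-1=\frac{\lambda-1}{1+\lambda P}.
$$
For fixed $\kappa$, the first right side decreases in $\lambda$ and the second increases. They agree at $\lambda=1+(1-\kappa)(1+P)$. So $\kappa'=\min\{\kappa_0,\kappa_1\}$ satisfies
$$
\frac{\kappa'}\kappa-1\le\frac{1-\kappa}{1+(1-\kappa)P}.\tag{20}
$$
Since $\kappa(1-\kappa)\le1/4$,
$$
\frac{1+\kappa'P}{1+\kappa P}\le1+\frac{\kappa(1-\kappa)P}{1+P+\kappa(1-\kappa)P^2}\le1+\frac P{(P+2)^2}\le\frac98.
$$
This proves (11). ∎

**Corollary 5.3.** *Under the assumptions of Theorem 5.2, $0<C_{sf}<C_f$ and*
$$
\tfrac12\log(1+\kappa P)\le C_f-C_{sf}\le\tfrac12\log(1+2\kappa P).
$$
*For fixed noise variances, $C_{sf}\to\frac12\log(1/\kappa)$ as $P\to\infty$.*

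**Proof:** Combine (10), (11) and (20) with $\kappa>0$ and $\kappa_0<1$. ∎

As $\sigma_T\to0$ with the other parameters fixed, $\lambda\to1+s$. The identity $\kappa\lambda=1-\theta+s\kappa_0$ then gives
$$
\kappa\sim\sigma_T^2\Big(\frac1{\sigma_S^2}+\frac1{\sigma_N^2+\sigma_M^2}\Big).
$$
For independent noises, the equality $C_{sf}=C_f$ of [7] therefore holds only with perfect feedback, and the loss grows in proportion to the feedback noise variance when that variance is small.
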